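\documentclass[final]{siamltex}
\usepackage{amsmath,amsfonts,amssymb,booktabs}

\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\w{\mathbf{w}}
\def\e{\mathbf{e}}
\def\s{\sigma}
\def\eps{\varepsilon}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Sp{\mathbb{S}}
\def\NN{\mathcal{N}}
\def\MM{\mathcal{M}}
\def\PP{\mathcal{P}}
\def\YY{\mathcal{Y}}
\def\Aff{\mathrm{Aff}}
\def\Span{\mathrm{Span}}

\title{Reducible and Irreducible Parameter Spaces for Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks (NNs) with rectified linear unit (ReLU) or binary activation functions lose nothing when their weights are confined to the unit sphere. We determine which other activation functions allow the parameter space to be reduced. For one hidden layer of unrestricted width, we classify all locally integrable activation functions. The neurons can be confined to a set of measure zero if and only if the activation function is an exponential polynomial plus a spline built from powers and logarithms. Except for polynomials, exactly one dimension can then be saved. For NNs of fixed architecture, with any depth and any widths, we show that a real analytic activation function allows no parameter to be saved, unless it is a polynomial plus a multiple of one real exponential.
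\end{abstract}

\section{Introduction}\label{sec:intro}

Training a neural network (NN) is a search over its parameters, and one would like the search space to be no larger than necessary. A neuron with $d$ inputs computes
\begin{equation}
\s(\w\cdot\x+b),
\end{equation}
and thus has $d+1$ parameters. Qin, Zhou and Xiu \cite{QZX} showed that, for the ReLU and binary activation functions, every NN with one hidden layer has an exactly equivalent form in which $\|\w\|=1$. On a bounded domain $b$ can be bounded as well. Their argument uses a scaling identity that most activation functions lack. The absence of this identity does not by itself rule out a reduction. A neuron might be replaced by a combination of many others, or a redundancy might involve several layers at once.

Earlier obstructions come from uniqueness theorems for the weights. For one hidden layer these cover $\tanh$ and other classes with suitable asymptotic or analytic properties \cite{Sussmann,ASM,KK}, and they lead to minimal search sets \cite{CLH,KK}. For deep NNs they cover $\tanh$ \cite{Fefferman} and related meromorphic functions \cite{VB}. The number of effective parameters has been studied for polynomial and ReLU NNs \cite{KTB,GLMW}. For smooth activation functions, the rank of the parameter Jacobian is studied in \cite{MT} for one hidden layer, and in \cite{BAM} for deep NNs, up to logarithmic factors and under conditions on the widths. Density is a different matter from exact equivalence: it holds for essentially all non-polynomial $\s$, and often survives the restriction $\|\w\|=1$ \cite{Pinkus}.

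The purpose of this paper is to find all activation functions for which an exact reduction exists. For one hidden layer we assume only that $\s$ is locally integrable and, as in \cite{QZX}, we allow the width to change. The least dimension of a set of neurons that generates all NNs is $0$, $d$ or $d+1$, and we identify the three cases explicitly (Theorem \ref{thm:single}). In particular, the reduction of \cite{QZX} is optimal in dimension, and a reduction to the same dimension exists for every spline. For multiple hidden layers we fix the architecture. Among real analytic functions, only $p(t)+Ce^{\mu t}$, with $p$ a polynomial and $\mu$ real, allows a reduction in any architecture (Theorem \ref{thm:analytic}). For all others, the Jacobian of an NN with $P$ parameters at $n$ inputs has rank exactly $\min(n,P)$ almost everywhere. To our knowledge, both classifications are new.

Section \ref{sec:single} states the result for one hidden layer and constructs the reduced space. Section \ref{sec:irreducible} proves that no further cases occur, and then returns to the constraints of \cite{QZX}. Section \ref{sec:multiple} treats multiple hidden layers, and Section \ref{sec:examples} applies the results to common activation functions.

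\section{Reduction for NN with Single Hidden Layer}\label{sec:single}

Let $D\subset\R^d$ be nonempty, open, bounded and connected, and let $\s:\R\to\R$ be locally integrable. We identify functions that agree almost everywhere. For $\Lambda\subseteq\Lambda_{\rm all}=(\R^d\setminus\{0\})\times\R$, define a space of functions on $D$ by
\begin{equation}
\NN_D(\s;\Lambda)=\Span\{1,\ \s(\w\cdot\x+b):(\w,b)\in\Lambda\}.
\end{equation}
We call $\Lambda$ {\em sufficient} if $\NN_D(\s;\Lambda)=\NN_D(\s;\Lambda_{\rm all})$. No regularity of $\Lambda$ is assumed.

An {\em exponential polynomial} is a finite complex linear combination of functions $t^ke^{\mu t}$ with $\mu\in\C$. Write $t_\pm^\alpha=|t|^\alpha$ for $\pm t>0$, and $t_\pm^\alpha=0$ otherwise. A {\em generalized spline} is a function that, on each bounded interval, is a finite complex linear combination of terms
\begin{equation}\label{terms}
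(t-a)_\pm^{\alpha}\log^k|t-a|,\qquad a\in\R,\quad\alpha\in\C,\quad k=0,1,2,\dots.
\end{equation}
We call $\s$ {\em elementary} if it is an exponential polynomial plus a generalized spline. Its {\em knots} are the points near which it is not $C^\infty$. There are at most countably many of them.

\begin{theorem}\label{thm:single}
\begin{enumerate}
\item[(i)] If $\s$ is a polynomial, then some finite set is sufficient.
\item[(ii)] If $\s$ is elementary and not a polynomial, then the least Hausdorff dimension of a sufficient set is $d$.
\item[(iii)] If $\s$ is not elementary, then every sufficient set has positive outer Lebesgue measure in $\R^{d+1}$.
\end{enumerate}
\end{theorem}

Part (i) holds because the space of NNs is then finite dimensional. We prove (ii) in this section and (iii) in the next.

\subsection{Basic properties}

Let $\Aff$ be the group of maps $t\mapsto\lambda t+b$ with $\lambda,b\in\R$ and $\lambda\neq0$. For a unit vector $\e$, let $I_\e$ be the interval $\{\e\cdot\x:\x\in D\}$, and let $\Lambda_\e\subseteq\Aff$ consist of the maps with $(\lambda\e,b)\in\Lambda$. The following reduction to one variable is standard.

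\begin{lemma}\label{lem:ridge}
If $\Lambda$ is sufficient, then for every $\e$ and every $g\in\Aff$ there are a polynomial $p$ and finitely many $g_j\in\Lambda_\e$ such that
\begin{equation}\label{slice}
\s\circ g=p+\sum_jc_j\,\s\circ g_j\quad\text{on }I_\e.
\end{equation}
\end{lemma}
\begin{proof}
Express $\s(g(\e\cdot\x))$ by neurons from $\Lambda$, and move those with weights parallel to $\e$ to the left side. That side becomes a function $f(\e\cdot\x)$. Each remaining term is annihilated by differentiation in some direction not orthogonal to $\e$. Applying all these derivatives, in the sense of distributions, shows that some derivative of $f$ vanishes on $I_\e$.
\end{proof}

The proof also works for $D=\R^d$, and when the NNs are only equal up to a polynomial.

\begin{lemma}\label{lem:spline}
\begin{enumerate}
\item[(a)] A finite sum of terms \eqref{terms} with a common $a$ is a polynomial if it is $C^\infty$ near $a$.
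\item[(b)] An entire function that agrees with a generalized spline on an interval is a polynomial.
\item[(c)] A generalized spline without knots is a polynomial.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take a positive integer $K$ larger than every $\mathrm{Re}\,\alpha$, and subtract the Taylor polynomial of degree $K-1$ at $a$. On each side of $a$, the remainder is an exponential polynomial in $s=\log|t-a|$ whose exponents have real part less than $K$. It is $O(e^{Ks})$ as $s\to-\infty$, so it vanishes.

(b) Start from a subinterval that contains none of the points $a$. Each term continues to the upper and lower half-planes with polynomial growth at infinity. Liouville's theorem applies.

(c) On $(-m,m)$, the terms with $|a|<m$ sum to a polynomial by (a). The others extend holomorphically to the disc $|t|<m$. Hence the function is entire, and (b) applies.
\end{proof}

\subsection{The reduced parameter space}

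Let $\mathbb{L}\subset\R$ be a dense $G_\delta$ set of Hausdorff dimension zero, such as the Liouville numbers. The set
\begin{equation}
\Lambda_*=\{(\w,b)\in\Lambda_{\rm all}:\ \|\w\|\in\mathbb{L}\ \text{ or }\ b\in\mathbb{L}\}
\end{equation}
has Hausdorff dimension $d$. The counting in the next proof is modeled on Tamari's argument for group rings of amenable groups \cite{Tamari}.

\begin{proposition}\label{prop:upper}
The set $\Lambda_*$ is sufficient for every elementary $\s$.
\end{proposition}
\begin{proof}
Fix $(\w,b)$, and a bounded open interval $U$ that contains the closure of $\{\w\cdot\x+b:\x\in D\}$. On $U$ we have $\s=\tau$, where $\tau=\tau_0+\dots+\tau_n$, the function $\tau_0$ is an exponential polynomial, and $\tau_i$ for $i\geq1$ is a sum of terms \eqref{terms} with $a=a_i$. Define curves $h\mapsto g_i(h)$ in $\Aff$ by
\[
g_0(h):t\mapsto t+h,\qquad g_i(h):t\mapsto a_i+e^h(t-a_i).
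\]
Each space $V_i=\Span\{\tau_i\circ g_i(h):h\in\R\}$ is finite dimensional.

Under pointwise composition, these curves generate a group $\mathcal{G}$ in which each $g_i$ has infinite order. This group is solvable because $\Aff$ is. It therefore satisfies the F{\o}lner condition \cite[Ch.~4]{CC}: for each $\eps>0$ there is a finite nonempty $S\subset\mathcal{G}$ with $|g_iS\setminus S|\leq\eps|S|$ for all $i$. We take $\eps\sum_i\dim V_i<1$.

Every coset $\langle g_i\rangle\gamma_0$ that meets $S$ contains an element of $g_iS\setminus S$. Hence at most $\eps|S|$ such cosets meet $S$. For $\gamma$ in this coset, $\tau_i\circ\gamma(h)$ lies in $V_i\circ\gamma_0(h)$. Thus, for each $h$, the $|S|$ functions $\tau\circ\gamma(h)$, $\gamma\in S$, span a space of dimension less than $|S|$. Solving a linear relation for one of them and changing variables, we obtain
\begin{equation}\label{folner}
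\tau=\sum_{\gamma\in S'}c_\gamma(h)\,\tau\circ\gamma(h),\qquad S'=SS^{-1}\setminus\{\mathrm{id}\}.
\end{equation}

Each $\gamma\in S'$ is a nonconstant analytic curve $\gamma(h):t\mapsto\lambda(h)t+\beta(h)$, with $\lambda>0$ and $\gamma(0)=\mathrm{id}$. For small $h$ we may therefore put $t=\w\cdot\x+b$ in \eqref{folner}, replace $\tau$ by $\s$, and take real parts. This expresses our neuron on $D$ by the neurons $(\lambda(h)\w,\lambda(h)b+\beta(h))$. For each of these, the norm of the weight or the threshold is a nonconstant analytic function of $h$. That function lies in $\mathbb{L}$ for a dense $G_\delta$ set of $h$. By the Baire category theorem, one small $h$ works for all $\gamma\in S'$.
\end{proof}

\begin{proposition}\label{prop:lower}
If $\s$ is elementary and not a polynomial, then every sufficient set $\Lambda$ has Hausdorff dimension at least $d$.
\end{proposition}
\begin{proof}
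Suppose that $\s$ has a knot. Given $\e$ and $t\in I_\e$, choose $g$ so that $\s\circ g$ has a knot at $t$. Some term on the right of \eqref{slice} then has a knot at $t$. Hence $(\e,t)=\pm(\w,a-b)/\|\w\|$ for some $(\w,b)\in\Lambda$ and some knot $a$ of $\s$. Thus countably many smooth images of $\Lambda$ cover an open subset of $\Sp^{d-1}\times\R$.

If $\s$ has no knot, it is an exponential polynomial with an exponent $\mu_0\neq0$. Compare exponents in \eqref{slice} with $g(t)=\lambda t$. We find $\lambda\e=(\mu/\mu_0)\w$ for some $(\w,b)\in\Lambda$ and some exponent $\mu$ of $\s$. Thus finitely many linear images of $\Lambda$ cover $\R^d\setminus\{0\}$.
\end{proof}

\section{Irreducibility property}\label{sec:irreducible}

We now prove Theorem \ref{thm:single}(iii). The hypothesis on measure enters only through the following property.

\smallskip
\noindent{\bf(R)} {\em For every bounded open interval $U$ and every countable $\Gamma\subset\Aff$, there is an identity}
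\begin{equation}\label{rel}
\s=p+\sum_{j=1}^nc_j\,\s\circ\gamma_j\quad\text{on }U,
\end{equation}
{\em where $p$ is a polynomial and $\gamma_j\in\Aff\setminus\Gamma$.}
\smallskip

We write $\s_0=\s$ and $\s_j=\s\circ\gamma_j$, and we denote the slope of $\gamma_j$ by $\lambda_j$.

\begin{lemma}\label{lem:R}
If some set of measure zero is sufficient, then {\rm(R)} holds.
\end{lemma}
\begin{proof}
By Fubini's theorem, some $\Lambda_\e$ has measure zero in $\Aff$. So does $\bigcup_{\gamma\in\Gamma}\gamma^{-1}\Lambda_\e$. Choose $g$ outside this union with $g(I_\e)\supset U$, and put $\gamma_j=g_j\circ g^{-1}$ in \eqref{slice}.
\end{proof}

It remains to show that (R) forces $\s$ to be elementary. We first derive a differential equation, in the spirit of Abel's method for functional equations, and then examine its singular points.

\subsection{A differential equation}

Let $\mathcal{W}$ be the ring of differential operators in $t$ with complex polynomial coefficients. Let $\deg$ be the total degree in $t$ and $\partial=d/dt$, with $\deg0=-\infty$. We use two standard facts \cite{MR}. First, $\deg(AB)=\deg A+\deg B$. Second, $\mathcal{W}$ has the Ore property: for any $M$ and any $L\neq0$, there are $A\neq0$ and $B$ with $AM=BL$.

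\begin{proposition}\label{prop:ode}
If {\rm(R)} holds, then on every bounded open interval $U$ the distribution $\s$ is annihilated by a nonzero element of $\mathcal{W}$.
\end{proposition}
\begin{proof}
Suppose that this fails for $U$. Call a tuple $\gamma=(\gamma_1,\dots,\gamma_n)$, $n\geq1$, a {\em circuit} if
\begin{equation}\label{circuit}
\sum_{j=0}^nL_j\s_j=0\quad\text{on }U
\end{equation}
for some nonzero $L_0,\dots,L_n\in\mathcal{W}$, while $\s_1,\dots,\s_n$ satisfy no nontrivial $\mathcal{W}$-linear relation on $U$.

Every identity \eqref{rel} contains a circuit. Indeed, differentiating it gives a relation \eqref{circuit} with $L_0\neq0$. Take such a relation with the fewest terms. By our supposition, it involves some $\s_j$ with $j\geq1$. A relation among these $\s_j$ would let us eliminate one of them by the Ore property, while keeping the coefficient of $\s_0$ nonzero. It therefore suffices to prove that there are only countably many circuits, since their entries then form a set $\Gamma$ that violates (R).

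Suppose that there are uncountably many, and choose $L=(L_0,\dots,L_n)$ for each. Uncountably many have the same $n$ and the same degrees $k_j=\deg L_j$. Among these, some pair $(\gamma,L)$ is a limit of pairs $(\gamma^\nu,L^\nu)$ with $\gamma^\nu\neq\gamma$.

In the finite dimensional space of tuples of operators with degrees at most $k_j$, let $K$ be the subspace satisfying \eqref{circuit} for $\gamma$. Fix a complement $K'$, and let $N^\nu$ be the component of $L^\nu$ in $K'$. Then
\[
\sum_{j=1}^nL_j^\nu\,(\s\circ\gamma_j^\nu-\s\circ\gamma_j)+\sum_{j=0}^nN_j^\nu\s_j=0.
\]
Divide by $r_\nu=|\gamma^\nu-\gamma|+|N^\nu|$. Along a subsequence, $(\gamma^\nu-\gamma,N^\nu)/r_\nu$ converges to some $(\dot\gamma,N)\neq0$ with $N\in K'$. The pairing of $\s\circ g$ with a test function is smooth in $g$, so the limit gives
\[
\sum_{j=0}^nM_j\s_j=0,\qquad M_j=L_j\xi_j+N_j.
\]
Here $\xi_0=0$, and $\xi_j=\lambda_j^{-1}\dot\gamma_j(t)\,\partial$ for $j\geq1$, where $\dot\gamma_j$ is an affine function.

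Choose $A\neq0$ and $B$ with $AM_0=BL_0$. Since $\deg M_0\leq k_0$, we have $\deg B\leq\deg A$. Moreover, $\sum_{j\geq1}(AM_j-BL_j)\s_j=0$, so $AM_j=BL_j$ for every $j$. Hence $\deg M_j\leq k_j$, and therefore $\deg(L_j\xi_j)\leq k_j$. A nonzero $\xi_j$ has positive degree, so $\dot\gamma=0$. Then $N\in K\cap K'=\{0\}$, a contradiction.
\end{proof}

\subsection{The finite singular points}

We recall the local theory of linear differential equations \cite[Chs.~3 and 5]{vdPS}. A {\em differential module} is a finite dimensional vector space over $\C(t)$ with a derivation $\nabla$. A nonzero operator $L$ defines such a module. If an analytic germ $f$ solves $Lf=0$, then the $\C(t)$-span $\MM(f)$ of its derivatives is a quotient of that module. If $f=\sum f_j$, then $\MM(f)$ is a subquotient of $\bigoplus\MM(f_j)$.

At $a\in\C\cup\{\infty\}$, use the coordinate $z=t-a$ or $z=1/t$. The Hukuhara--Turrittin theorem attaches to each module a finite set of {\em exponential factors} at $a$. These are polynomials $q$ in a fractional power of $1/z$, without constant term, and they appear as factors $e^q$ in the formal solutions. They have the following properties.
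\begin{itemize}
\item A nonzero module has at least one factor, possibly $q=0$. At an ordinary point of an operator, the only factor is $0$.
\item Each factor of a subquotient of a direct sum is a factor of one of the summands.
\item An affine change of variable acts on the factors by substitution, with bounded terms dropped. Replacing $\nabla$ by $\nabla+\beta$ adds $\beta t$ to each factor at $\infty$.
\item If $\MM(f)$ has no nonzero factor at $a$, then every branch of $f$ is bounded by a power of $1/|z|$ in sectors at $a$.
\end{itemize}
If $q\neq0$ has leading term $\kappa z^{-r}$, we call $|\kappa|^{1/r}$ its {\em size}. A change of variable with slope $\lambda$ multiplies sizes by $|\lambda|^{\pm1}$.

\begin{proposition}\label{prop:finite}
If {\rm(R)} holds, then $\s$ is a generalized spline plus an entire function $\rho$, and $\rho$ is annihilated by a nonzero element of $\mathcal{W}$.
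\end{proposition}
\begin{proof}
Choose nonzero $H_m\in\mathcal{W}$ with $H_m\s=0$ on $(-m,m)$, for $m=1,2,\dots$. Let $S\subset\C$ be the set of zeros of their leading coefficients. Let $G$ be the multiplicative group generated by the sizes of all their nonzero exponential factors. Both are countable. Let $\Gamma$ consist of the maps in $\Aff$ that do at least one of the following:
\begin{itemize}
\item send a nonreal point of $S$ into $S$;
\item send two distinct points of $S$ into $S$;
\item send a point of $S$ into $S$ and have slope in $\pm G$.
\end{itemize}
Since the maps are real, $\Gamma$ is countable.

Fix $m$, and take \eqref{rel} on $U=(-m,m)$ for this $\Gamma$. Put $L_0=H_m$. Each $\s_j$ is annihilated on $U$ by an operator $L_j$ obtained from some $H_{m'}$ by the change of variable $\gamma_j$. Let $S_j$ be the zero set of the leading coefficient of $L_j$. For $a\in S_0$, put $J(a)=\{j\geq1:a\in S_j\}$. By the choice of $\Gamma$,
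\begin{equation}\label{generic}
j\in J(a)\quad\Longrightarrow\quad a\in\R,\quad S_j\cap S_0=\{a\},\quad|\lambda_j|\notin G.
\end{equation}
For real $a$, let $\PP_a$ be the span of the analytic functions $(t-a)^\alpha\log^k(t-a)$.

{\em Step 1.} Suppose that a germ $f$ solves $L_0f=0$, and is also a polynomial plus a sum of solutions of the $L_j$, with $j$ in a set $J$. Both descriptions persist under analytic continuation. At a point outside $S_0\cap\bigcup_{j\in J}S_j$, one of them shows that every branch of $f$ is holomorphic. Moreover, $\MM(f)$ has no nonzero factor at a finite point $a$. Such a factor would belong both to $L_0$ and to some $L_j$ with $j\in J(a)$. Its size would then lie both inside and outside $G$, by \eqref{generic}.

If $J=J(a)$ with $a$ real, the same argument excludes nonzero factors at $\infty$, and $a$ is the only finite singular point of $f$. The Jordan form of the monodromy gives
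\[
f=\sum_{\alpha,k}(t-a)^\alpha\log^k(t-a)\,\varphi_{\alpha,k}(t),
\]
where the $\varphi_{\alpha,k}$ are holomorphic on $\C\setminus\{a\}$, with power growth at $a$ and at $\infty$. They are Laurent polynomials in $t-a$. Thus $f\in\PP_a$ whenever $J=J(a)$.

{\em Step 2.} The function $\s$ is analytic on $U\setminus S_0$. Let $f$ be its leftmost analytic piece. By \eqref{rel} and Step 1, $f$ continues along all paths that avoid $S_0\cap\R$. We regard it as a function on the upper half-plane.

For $a\in S_0\cap\R$, let $\Delta_af$ be the change in $f$ after one turn around $a$. The polynomial $p$ and the terms with $j\notin J(a)$ do not contribute to it. Hence $\Delta_af\in\PP_a$ by Step 1. The map $\Delta_a$ sends $\PP_a$ onto itself, because $Q(s)\mapsto e^{2\pi i\alpha}Q(s+2\pi i)-Q(s)$ is surjective on polynomials. Choose $h_a\in\PP_a$ with $\Delta_ah_a=\Delta_af$.

Then $f-\sum_ah_a$ is single valued, and by Step 1 its finite singularities are poles. Absorbing their principal parts into the $h_a$, we obtain $f=\rho_m+\sum_ah_a$ with $\rho_m$ entire. Since $f$ and the $h_a$ satisfy differential equations with polynomial coefficients, so does $\rho_m$.

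{\em Step 3.} For $a\in S_0\cap U$, continue the piece of $\s$ to the left of $a$ along a small upper semicircle, and subtract it from the piece to the right of $a$. Call the difference $v_a$. Again only the terms with $j\in J(a)$ contribute, so $v_a\in\PP_a$. On $U$ we have
\[
\s(t)=f(t+i0)+\sum_{a\in S_0\cap U,\ a<t}v_a(t).
\]
Thus $\s-\rho_m$ is a finite sum of terms \eqref{terms} on $U$. By Lemma \ref{lem:spline}(b), $\rho_m-\rho_1$ is a polynomial. We may therefore take $\rho=\rho_1$.
\end{proof}

\subsection{The entire part}

\begin{proposition}\label{prop:entire}
The function $\rho$ in Proposition \ref{prop:finite} is an exponential polynomial.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:spline}(b), every identity \eqref{rel} also holds for $\rho$, with another polynomial $p$. Let $G$ now be the group generated by the sizes of the nonzero factors of $\MM(\rho)$ at $\infty$. Write the identity as
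\[
\rho-\sum_{|\lambda_j|\in G}c_j\,\rho\circ\gamma_j=p+\sum_{|\lambda_j|\notin G}c_j\,\rho\circ\gamma_j.
\]
A comparison of sizes shows that this entire function has no nonzero factor at $\infty$. It is therefore a polynomial. With $\rho_\lambda(t)=\rho(\lambda t)$ and $T_\beta f(t)=f(t+\beta)$, we obtain
\begin{equation}\label{translates}
\rho=\widetilde p+\sum_{|\lambda_j|\in G}c_j\,T_{\beta_j}\rho_{\lambda_j}.
\end{equation}
Since $G$ is countable, (R) lets us keep all $\beta_j$ outside any prescribed countable set.

We now exchange the roles of $t$ and $\partial$, as in the Fourier transform. The entire functions form a module $\mathcal{O}$ over $\C[\zeta]$, with $\zeta$ acting as $\partial$. An entire function has zero image in $\mathcal{V}=\C(\zeta)\otimes_{\C[\zeta]}\mathcal{O}$ exactly when it solves a nontrivial equation with constant coefficients, that is, when it is an exponential polynomial. Let $\nabla$ be multiplication by $-t$. Since $\nabla\zeta-\zeta\nabla=1$, it extends to a derivation of $\mathcal{V}$ over $\C(\zeta)$.

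Let $\widehat\MM(f)\subset\mathcal{V}$ be the $\C(\zeta)$-span of $f,\nabla f,\nabla^2f,\dots$. It is finite dimensional whenever a nonzero element of $\mathcal{W}$ annihilates $f$. The map $T_\beta$ commutes with $\zeta$, and $\nabla T_\beta=T_\beta(\nabla+\beta)$. Hence the factors of $\widehat\MM(T_\beta f)$ at $\zeta=\infty$ are those of $\widehat\MM(f)$ plus $\beta\zeta$.

Let $B$ be the countable additive group generated by the coefficients of $\zeta$ in the factors at $\infty$ of all $\widehat\MM(\rho_\lambda)$ with $|\lambda|\in G$. Take \eqref{translates} with all $\beta_j\notin B$. Then $\widehat\MM(\rho)$ is a subquotient of a direct sum of modules with which it shares no factor at $\infty$. Hence $\widehat\MM(\rho)=0$.
\end{proof}

Lemma \ref{lem:R} and Propositions \ref{prop:finite} and \ref{prop:entire} complete the proof of Theorem \ref{thm:single}.

\subsection{Weight and threshold constraints}

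We return to the constraints of \cite{QZX}. On the whole space, the reduction to unit weights is always explained by homogeneous functions.

\begin{theorem}\label{thm:sphere}
If $\Sp^{d-1}\times\R$ is sufficient on $D$, then $\s$ is a generalized spline. On $\R^d$, the following are equivalent.
\begin{enumerate}
\item[(i)] Every NN with one hidden layer equals one with unit weights, up to a polynomial.
\item[(ii)] Modulo polynomials, $\Span\{\s(\pm t+b):b\in\R\}$ is the span of the translates of at most two of the functions $|t|^\alpha$, $\mathrm{sgn}(t)|t|^\alpha$, $t^k\log|t|$, with $\alpha$ real.
\end{enumerate}
\end{theorem}
\begin{proof}
Under the first hypothesis, or under (i), we have \eqref{slice} with all $g_j$ of slope $\pm1$. Hence (R) holds and $\s$ is elementary. By Lemma \ref{lem:spline}(b), $\rho(\lambda t)$ is a polynomial plus a combination of functions $\rho(\pm t+b)$. For large $\lambda$ this forces all exponents of $\rho$ to vanish. Thus $\s$ is a generalized spline.

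Let $M$ be the span of the polynomials and the functions $\s(\pm t+b)$. By Lemma \ref{lem:ridge}, (i) says that $M$ is invariant under dilations. This clearly follows from (ii).

Assume (i). Let $K$ be the set of knots of $\s$, and let $H$ be the additive group generated by $K$. The knots of each $\s(\pm t+b)$ lie in one coset of $H$. Choose $\lambda>0$ such that distinct points of $K/\lambda$ lie in distinct cosets. Write $\s(\lambda t)$ as an element of $M$ and group the terms by cosets. The sum of each group has at most one knot. It follows that $M$ is spanned by the translates of the space $M_0$ of its elements that have no knot other than $0$.

For $f\in M$, take the terms \eqref{terms} belonging to each knot, translate them to the origin, and add them. By Lemma \ref{lem:spline}(a), this defines a linear map $\Sigma$ modulo polynomials. It is unchanged by translations and commutes with reflection. By Lemma \ref{lem:spline}(c), it is the identity on $M_0$ modulo polynomials. Thus $M_0$ is spanned, modulo polynomials, by the even and odd parts of $\Sigma\s$.

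Dilations preserve parity, so each of these two parts $h$ satisfies $th'-\alpha h=q$ for some real $\alpha$ and some polynomial $q$ with the parity of $h$. Subtracting a polynomial from $h$, we may assume that $q=0$, or that $\alpha=k$ and $q=Ct^k$. Solving the equation gives the functions in (ii).
\end{proof}

\begin{proposition}\label{prop:bounded}
If $\s\in C^\infty(\R)$ and some bounded set is sufficient, then $\s$ is a polynomial.
\end{proposition}
\begin{proof}
Suppose that all neurons in the set have $\|\w\|\leq R$. Let $J$ be any compact interval that contains all their values $\w\cdot\x+b$ on $D$. Take a neuron with $\|\w\|>R$ whose values $\w\cdot\x+b$ cover $J$. Differentiating its representation $k\geq1$ times in the direction of $\w$ gives
\[
\|\w\|^k\max_J|\s^{(k)}|\leq R^k\Big(\sum_j|c_j|\Big)\max_J|\s^{(k)}|.
\]
Hence $\s^{(k)}=0$ on $J$ for large $k$, and $J$ can be arbitrarily large.
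\end{proof}

\section{Reduction for NNs with Multiple Hidden Layers}\label{sec:multiple}

If the widths may grow, the weights between hidden layers can be normalized for any $\s$ by duplicating neurons. We therefore fix the architecture. For widths $n_0=d,n_1,\dots,n_L\geq1$, let
\begin{equation}
\y^{(0)}=\x,\qquad\y^{(\ell)}=\s\big(\mathbf{W}^{(\ell)}\y^{(\ell-1)}+\mathbf{b}^{(\ell)}\big),\qquad F(\x;\theta)=\mathbf{c}\cdot\y^{(L)}+c_0,
\end{equation}
where $\theta\in\R^P$ lists all the parameters. A subset of $\R^P$ is {\em sufficient} if it produces every function $F(\cdot\,;\theta)$ on $D$. The constraints defining it may couple neurons and layers in any way.

Let $\s$ be real analytic on an open interval $I$. We call it {\em exceptional} on $I$ if
\begin{equation}\label{exc}
\alpha\s(t)+(\beta+\kappa t)\s'(t)\ \text{ is a polynomial for some real }(\alpha,\beta,\kappa)\neq0.
\end{equation}
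These functions are the polynomials plus a multiple of one of $e^{\mu t}$, $|t-a|^\nu$ or $(t-a)^k\log|t-a|$, with real constants.

\begin{theorem}\label{thm:deep}
Let $\s$ be locally Lipschitz on $\R$, and real analytic and not exceptional on some open interval $I$. For every architecture there are $\x_1,\dots,\x_P\in D$ such that the map
\[
\Phi(\theta)=\big(F(\x_1;\theta),\dots,F(\x_P;\theta)\big)
\]
is a local diffeomorphism at some point. Consequently, every sufficient set has positive outer measure in $\R^P$.
\end{theorem}

For the proof we assume that $0\in D$, and we shrink $I$ so that $\s'\neq0$ on $I$. We only use parameters for which every argument of $\s$ lies in $I$ when $\x=0$. All functions of $\x$ are then analytic germs at $0$. Our goal is to make the $P$ germs $\partial F/\partial\theta_i$ linearly independent.

\subsection{Dependence on a scale parameter}

Let $W$ be any finite dimensional space of germs.

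\begin{lemma}\label{lem:eps}
Let $f_1(\eps),\dots,f_r(\eps)$ be germs whose Taylor coefficients in $\x$ are polynomials in $\eps$. Suppose that they are linearly dependent modulo $W$ for infinitely many $\eps$. Then there are real polynomials $a_i(\eps)$, not all zero at $\eps=0$, such that $\sum a_i(\eps)f_i(\eps)$ is a polynomial in $\eps$ with coefficients in $W$.
\end{lemma}
\begin{proof}
Form the matrix whose columns list the Taylor coefficients of the $f_i$ and of a basis of $W$. Its maximal minors are polynomials with infinitely many zeros. Hence the columns satisfy a relation over $\R[\eps]$, and we may assume that its coefficients do not all vanish at $0$. Since the basis of $W$ is independent, some $a_i(0)$ is nonzero.
\end{proof}

\begin{lemma}\label{lem:poly}
Let $\YY$ be a finite dimensional space of analytic functions on $I$. Let $b\in I$, and let $u$ be a nonconstant germ with $u(0)=0$. For all but finitely many $\eps$, every $Y\in\YY$ with $Y(b+\eps u)\in W$ is a polynomial.
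\end{lemma}
\begin{proof}
Enlarge $W$ by $1,u,\dots,u^k$, where $k$ bounds the degrees of the polynomials in $\YY$. Let $\YY'$ be a complement of these polynomials in $\YY$. If the assertion fails, Lemma \ref{lem:eps} gives finitely many $Y_i\in\YY'$, with $Y_0\neq0$, such that $\sum_i\eps^iY_i(b+\eps u)$ is a polynomial in $\eps$. Its coefficient of $\eps^m$ is a polynomial in $u$, in which $u^m$ has coefficient $Y_0^{(m)}(b)/m!$. The powers of $u$ are independent, so $Y_0$ is a polynomial. This is a contradiction.
\end{proof}

\subsection{Networks of width one}

For scalar $x$, let $F_0=w_0x+b_0$ and $F_\ell=w_\ell\s(F_{\ell-1})+b_\ell$, with all $w_\ell\neq0$. Let $T_\ell$ be the span of the derivatives of $F_\ell$ with respect to its $2\ell+2$ parameters. This space does not depend on $(w_\ell,b_\ell)$.

\begin{proposition}\label{prop:chain}
For every $\ell$ there are parameters with $\dim T_\ell=2\ell+2$.
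\end{proposition}
\begin{proof}
For $k=1,2$, let $\YY_k$ be the space of functions $Q(\s)/\s'$, where $Q$ is a polynomial of degree at most $k$. The chain rule gives
\begin{equation}\label{Trec}
T_{\ell+1}=\s'(F_\ell)\,\big(T_\ell+\{Y(F_\ell):Y\in\YY_1\}\big).
\end{equation}
Both spaces $\YY_k$ are closed under the bracket $[Y,Z]=YZ'-Y'Z$. The bracket of two polynomials of distinct degrees $r$ and $s$ has degree $r+s-1$.

The assertion holds for $\ell=0$. Suppose that it holds for $\ell$ and fails for $\ell+1$. Let $\Omega$ be the nonempty open set of parameters for which $\dim T_\ell=2\ell+2$.

{\em Step 1.} Fix a point of $\Omega$, and put $u=F_\ell-F_\ell(0)$. By \eqref{Trec}, for each $b\in I$ and $\eps\neq0$ some nonzero $Y\in\YY_1$ satisfies $Y(b+\eps u)\in T_\ell$. By Lemma \ref{lem:poly}, $\YY_1$ contains a nonzero polynomial. Every such polynomial has degree at least two, because $\s$ is not exceptional. Let $R$ be one of maximal degree $k$. If there were another of lower degree, its bracket with $R$ would have degree above $k$. Thus all polynomials in $\YY_1$ are multiples of $R$.

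Lemma \ref{lem:poly} now gives $R(b+\eps u)\in T_\ell$ for infinitely many $\eps$. Choose $b$ with $R^{(j)}(b)\neq0$ for all $j\leq k$, and expand in $\eps$. We conclude that
\begin{equation}\label{powers}
1,F_\ell,\dots,F_\ell^{\,k}\in T_\ell\quad\text{at every point of }\Omega.
\end{equation}

{\em Step 2.} Consider the polynomials $Q$ with $Q(F_\ell)\in T_\ell$ throughout $\Omega$. They form a finite dimensional space. For each of them there is a unique vector field $X_Q$ on $\Omega$ with $X_QF_\ell=Q(F_\ell)$, and it is analytic by Cramer's rule. Since $[X_Q,X_{\widetilde Q}]F_\ell=[Q,\widetilde Q](F_\ell)$, this space is closed under the bracket. But $t^2$ and $t^3$ generate polynomials of all higher degrees. Hence $k=2$.

{\em Step 3.} We have $\ell\geq1$, because $F_0^2\notin T_0$. By \eqref{powers} and \eqref{Trec}, at every point of $\Omega$ some $Y\in\YY_2\setminus\YY_1$ satisfies $Y(F_{\ell-1})\in T_{\ell-1}$. Vary $w_{\ell-1}$ while keeping $F_{\ell-1}(0)$ fixed. Lemma \ref{lem:poly} shows that one such $Y$ is a polynomial. Its degree is at most two, since otherwise repeated brackets with $R$ would make $\YY_2$ infinite dimensional.

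Let $\mathcal{S}=\s'''/\s'-\frac32(\s''/\s')^2$ be the Schwarzian derivative. Direct differentiation shows that every $Z\in\YY_2$ satisfies
\[
Z'''+2\mathcal{S}Z'+\mathcal{S}'Z=0.
\]
Hence both $\mathcal{S}R^2$ and $\mathcal{S}Y^2$ are constant. As $R$ and $Y$ are not proportional, $\mathcal{S}=0$. So $\s$ is a fractional linear function. Such functions are exceptional, a contradiction.
\end{proof}

\subsection{Adding neurons}

\begin{proposition}\label{prop:add}
Let $\y=(y_1,\dots,y_n)$ consist of linearly independent germs vanishing at $0$. Let $b\in I$, and let $W$ be a finite dimensional space of germs. There is $\mathbf{v}\in\R^n$ such that, with $z=b+\mathbf{v}\cdot\y$, the germs
\begin{equation}\label{new}
\s(z),\quad\s'(z),\quad y_1\s'(z),\ \dots,\ y_n\s'(z)
\end{equation}
are linearly independent modulo $W$.
\end{proposition}
\begin{proof}
Let $V\subseteq\C^n$ be the common zero set of the polynomials $Q$ with $Q(\y)=0$. It is an irreducible variety, because analytic germs form an integral domain. A nonzero real linear form is nonconstant on $V$. By Chevalley's theorem, it therefore takes all but finitely many complex values on $V$, and so it is unbounded there.

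We can thus choose finitely many sequences in $V$, each tending to infinity with a limiting direction $\e\in\C^n\setminus\{0\}$, such that every nonzero real linear form is unbounded along at least one of them. Indeed, the forms that are bounded along the sequences already chosen constitute a subspace, and one more sequence lowers its dimension. Choose $\w\in\R^n$ with $\w\cdot\e\neq0$ for all these directions, and put $u=\w\cdot\y$.

Suppose that the assertion fails for every $\mathbf{v}=\eps\w$. By Lemma \ref{lem:eps}, some finite sum
\[
\sum_{i\geq0}\eps^i\big(\alpha_i\s(b+\eps u)+(\beta_i+\eta_i\cdot\y)\s'(b+\eps u)\big),\qquad(\alpha_0,\beta_0,\eta_0)\neq0,
\]
is a polynomial in $\eps$. Let $s_m$ and $s_m'$ be the Taylor coefficients of $\s$ and $\s'$ at $b$. For all large $m$,
\[
\sum_{i\geq0}\big(\alpha_is_{m-i}+(\beta_i+\eta_i\cdot\y)s'_{m-i}\big)u^{m-i}=0.
\]
This is a polynomial identity in $\y$, so it holds on $V$. Along each of our sequences, $|u|\to\infty$ and $\y/u\to\e/(\w\cdot\e)$. Division by $u^m$ gives
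\[
\alpha_0s_m+(\beta_0+\eta_0\cdot\y)s_m'+\kappa s'_{m-1}\longrightarrow0,\qquad\kappa=\frac{\eta_1\cdot\e}{\w\cdot\e}.
\]
Since $\s$ is not a polynomial, $s_m'\neq0$ for arbitrarily large $m$. Hence $\eta_0\cdot\y$ is bounded along every sequence, and $\eta_0=0$. Then $(\alpha_0,\beta_0)\neq0$, and $\alpha_0s_m+\beta_0s_m'+\kappa s'_{m-1}=0$ for all large $m$. This says that $\alpha_0\s+(\beta_0+\kappa(t-b))\s'$ is a polynomial. Its real part gives \eqref{exc}, a contradiction.
\end{proof}

{\em Proof of Theorem \ref{thm:deep}.}
Start with all hidden widths equal to one. Use the parameters of Proposition \ref{prop:chain} with $x=x_1$, and give the other inputs weight zero. The derivatives with respect to these zero weights are $x_2,\dots,x_d$ times a nonzero germ in $x_1$. Hence all parameter derivatives are independent.

Now widen the first hidden layer one neuron at a time, then the second, and so on. When we add a neuron to layer $\ell$, the next layer consists of a single neuron or is the output. Let $\psi\neq0$ be the derivative of $F$ with respect to the threshold of that next layer. Let $T$ be the span of the current derivatives, and put $W=\{f:\psi f\in T\}$.

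The germs $1,y_1^{(\ell-1)},\dots,y_{n_{\ell-1}}^{(\ell-1)}$ are independent. Indeed, up to a common factor, they are the derivatives for an existing neuron of layer $\ell$. Apply Proposition \ref{prop:add} to $\y=\y^{(\ell-1)}-\y^{(\ell-1)}(0)$, and attach the neuron $\s(z)$ with outgoing weight $\delta$.

Divide the derivatives with respect to the new incoming weights and threshold by $\delta$. As $\delta\to0$, the new derivatives tend to a basis of $\psi$ times the span of \eqref{new}, while the old derivatives tend to their previous values. The limiting family is independent, so some minor of its Taylor coefficients is nonzero. The same holds for small $\delta\neq0$.

In this way we reach the prescribed architecture with $P$ independent germs. There are then points $\x_1,\dots,\x_P$ near $0$ at which their matrix of values is invertible. So $\Phi$ is a local diffeomorphism, and $\Phi(\R^P)$ has an interior point. A sufficient set has the same image under $\Phi$ as $\R^P$. Since $\Phi$ is locally Lipschitz, that set cannot have measure zero.
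\endproof

\begin{theorem}\label{thm:analytic}
For $\s$ real analytic on $\R$, the following are equivalent.
\begin{enumerate}
\item[(i)] The function $\s$ is not of the form $p(t)+Ce^{\mu t}$, with $p$ a polynomial and $C,\mu\in\R$.
\item[(ii)] For every architecture and every $n$, the matrix $\big(\partial F(\x_j;\theta)/\partial\theta_i\big)$ has rank $\min(n,P)$ for almost all $(\theta,\x_1,\dots,\x_n)$.
\item[(iii)] No architecture has a sufficient set of measure zero.
\end{enumerate}
\end{theorem}
\begin{proof}
If \eqref{exc} holds, then $(\beta+\kappa t)\s^{(k+1)}+(\alpha+k\kappa)\s^{(k)}=0$ on $\R$ for all large $k$. If $\kappa\neq0$, evaluation at $t=-\beta/\kappa$ shows that $\s$ is a polynomial. If $\kappa=0$, then $\s=p+Ce^{\mu t}$. Thus (i) allows us to apply Theorem \ref{thm:deep}, and (ii) follows because a nonzero analytic minor vanishes only on a set of measure zero. The last paragraph of the preceding proof shows that (ii) implies (iii).

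Now let $\s=p+Ce^{\mu t}$, and take one hidden layer. The functions $\partial F/\partial b_j-\mu c_j\,\partial F/\partial c_j$ are polynomials in $\x$ of bounded degree. For large width, the parameter derivatives are therefore dependent at every $\theta$. Their span has maximal dimension $r<P$ on an open set of full measure. By the constant rank theorem, all functions produced by this open set are produced by countably many submanifolds of dimension $r$. Together with the complement of the open set, these form a sufficient set of measure zero.
\end{proof}

In particular, under (i), almost every $\theta$ is locally determined by the function it produces. The Gram matrix of the parameter gradients at $n$ inputs is positive definite almost everywhere as soon as $P\geq n$.

\section{Examples}\label{sec:examples}

The table applies the results to common activation functions. The middle column gives the least dimension of a sufficient set of neurons for one hidden layer. The last column says whether Theorem \ref{thm:deep} excludes a reduction in every fixed architecture.

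\begin{center}
\begin{tabular}{lcc}
\toprule
Activation function & Dimension & Theorem \ref{thm:deep} applies\\
\midrule
ReLU, leaky ReLU, binary & $d$ & no\\
hard tanh, hard swish, $e^t$ & $d$ & no\\
$\sin t$ & $d$ & yes\\
ELU, softsign & $d+1$ & no\\
$\tanh$, logistic, $\arctan$, softplus, SiLU & $d+1$ & yes\\
GELU, erf, Gaussian & $d+1$ & yes\\
\bottomrule
\end{tabular}
\end{center}

The functions in the first three rows are elementary. By Lemma \ref{lem:spline}(c), a smooth elementary function is an exponential polynomial. This excludes the fifth row, whose functions have complex singularities, and the last row, whose functions are entire of order two. If both pieces of an elementary function extend analytically across a knot, then they differ by a polynomial, by Lemma \ref{lem:spline}(a). This excludes the ELU, whose pieces are $t$ and $e^t-1$, and the softsign, whose pieces are $t/(1\pm t)$.

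The sine shows that the two notions of reduction differ. The thresholds $0$ and $\pi/2$ suffice if the width may double, yet no parameter can be saved when the architecture is fixed.

\section{Summary}\label{sec:summary}

For NNs with one hidden layer, the neurons can be confined to a set of measure zero exactly when the activation function is elementary. For non-polynomial activation functions, the saving is then one dimension. For a fixed architecture of any depth, no real analytic activation function other than $p(t)+Ce^{\mu t}$ allows a saving. The results concern exact representation and make no claim about the speed of training. They leave open the deep case for activation functions such as the ELU, which are assembled from several exceptional pieces.

\end{document}
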